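\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.3cm]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{example}{Example}

\newcommand{\up}{\mathord{\uparrow}}
\newcommand{\lm}{\mathord{\triangleright}}
\newcommand{\rmk}{\mathord{\triangleleft}}

\begin{document}

\begin{center}
{\large\textbf{Interpolation in Three-valued Logics:\\ Criteria, Bisequent Constructions and Undecidability}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}\footnotesize
\textbf{Abstract:} Indrzejczak and Petrukhin gave cut-free bisequent calculi for many three-valued logics and derived an interpolation theorem for four of them. We consider three-valued matrices with arbitrary connectives. For logics having both a conjunction and a disjunction we characterise interpolation exactly, by means of six binary relations on the truth values. When such a logic has interpolation, an interpolant in its own language can be computed from one bisequent proof-search tree, in time polynomial in the size of the tree. We also prove interpolation for every logic with a negation which has either two designated values and a conjunction, or one designated value and a disjunction. For three-valued logics in general there is no effective criterion. Whether a finite set of three-valued truth tables determines a logic with interpolation is $\Pi^0_1$-complete, even for logics with two designated values and a conjunction. Three is the least number of values for which this problem is undecidable.

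\medskip
\textbf{Keywords:} Three-valued logic, Interpolation, Bisequent calculus, Undecidability, Logical matrix
\end{quote}

\section{Introduction}\label{Intro}

This paper examines how far interpolation extends among the logics formalised in the bisequent calculus (BSC). Indrzejczak and Petrukhin \cite{IP} developed this calculus as a common cut-free framework for three-valued logics. They used it to prove interpolation for $\mathbf{I^1}$, $\mathbf{I^2}$, $\mathbf{P^1}$ and $\mathbf{P^2}$. They also indicated interpolants for $\mathbf{K_3}$, $\mathbf{LP}$, $\mathbf{G_3}$ and $\mathbf{G_3'}$, in languages enriched with a further negation. Their calculus accommodates any three-valued truth table. For which tables does their interpolation theorem remain true?

Several particular cases are known. Wintein and Muskens \cite{WM}, whose method is followed in \cite{IP}, treated $\mathbf{K_3}$, $\mathbf{LP}$ and some of their expansions by means of tableaux. Milne \cite{Milne}, P\v{r}enosil \cite{Prenosil} and Blomet \cite{Blomet} studied interpolants for which the two entailments hold in different three-valued logics. The case of $\mathbf{G_3}$ is part of Maksimova's classification \cite{Maksimova}, and Wernhard \cite{Wernhard} recently gave a sequent-based construction of Craig--Lyndon interpolants for it. For \L ukasiewicz logics see \cite{DL}. The closest general result we know of is due to Baaz and Lolic \cite{BL}, who show that interpolation for valid implications is decidable for finite-valued lattice-based logics.

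We give three answers to the question. First, we determine exactly which three-valued logics with a conjunction and a disjunction have interpolation, whatever their other connectives, and we construct their interpolants in BSC without enlarging the language. Second, in the presence of a negation, interpolation follows from a conjunction alone if two values are designated, and from a disjunction alone if one is. Third, the question in full generality is undecidable, although each of the logics concerned has a cut-free calculus with invertible rules and the subformula property. Since all two-valued logics have interpolation, the number of values in this last result cannot be lowered.

Section \ref{Logics} fixes the terminology and Section \ref{BSC} recalls the calculus. Section \ref{Both} contains the characterisation and the construction of interpolants. Section \ref{Other} deals with logics in which one of the two binary connectives may be missing. Undecidability is proved in Section \ref{Undec}, and Section \ref{Conclusion} comments on the limits of the results.

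\section{Logics}\label{Logics}

Let $A=\{0,u,1\}$. A \emph{logic} $\mathbf L$ is given by a matrix $\langle A,O,D\rangle$, where $O$ is any set of finitary operations on $A$ and $D$ is the set of designated values. As in \cite{IP}, $\mathbf L$ is a \emph{1-logic} if $D=\{1\}$ and a \emph{2-logic} if $D=\{1,u\}$. We use the same symbol for a connective and its operation, and we treat constants as constant unary operations. We write $\varphi\models\psi$ if every valuation designating $\varphi$ designates $\psi$. The set of atoms of $\varphi$ is $AT(\varphi)$. A formula is \emph{contingent} if some but not all valuations designate it.

The logic $\mathbf L$ \emph{has interpolation} if, for all contingent $\varphi,\psi$ with $\varphi\models\psi$, there is a formula $\chi$ of $\mathbf L$ such that
\[
AT(\chi)\subseteq AT(\varphi)\cap AT(\psi),\qquad \varphi\models\chi,\qquad \chi\models\psi .
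\]
Such $\varphi$ and $\psi$ always share an atom. The notation $\chi(\bar p)$ means that the atoms of $\chi$ are among $\bar p=p_1,\dots,p_n$. For $a\in A^n$, $\chi(a)$ is the corresponding value, and $\chi$ \emph{defines} the set $[\chi]=\{a:\chi(a)\in D\}$. For $\varphi(\bar p,\bar q)$ and $\psi(\bar p,\bar r)$, where the three lists are disjoint, put
\[
\exists\varphi=\{a\in A^n:\varphi(a,c)\in D\text{ for some }c\},\qquad
\forall\psi=\{a\in A^n:\psi(a,c)\in D\text{ for all }c\}.
\]
Then $\varphi\models\psi$ iff $\exists\varphi\subseteq\forall\psi$, and $\varphi\models\chi(\bar p)\models\psi$ iff $\exists\varphi\subseteq[\chi]\subseteq\forall\psi$. Whenever we construct an interpolant, $\bar p$ lists exactly the shared atoms. By contingency, $\exists\varphi\neq\varnothing$ and $\forall\psi\neq A^n$.

We say that $\mathbf L$ has
\begin{itemize}\itemsep=0pt
\item a \emph{conjunction} if some formula $p\wedge q$ is designated exactly when both $p$ and $q$ are;
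\item a \emph{disjunction} if some formula $p\vee q$ is designated exactly when at least one of $p,q$ is;
\item a \emph{negation} if some formula $\neg p$ satisfies $\neg1=0$ and $\neg0=1$.
\end{itemize}
These formulae contain only the displayed atoms and need not be primitive connectives. The first two conditions are the standard conditions of Rosser and Turquette \cite{RT}. The third says nothing about $\neg u$.

Minimum and maximum in the order $0<u<1$ are a conjunction and a disjunction for either choice of $D$. The negations of Kleene, Heyting and Bochvar are negations in our sense. Hence all three connectives are present in $\mathbf{K_3}$, $\mathbf{LP}$, \textbf{\L}$_{\mathbf 3}$, $\mathbf{GM_3}$, $\mathbf{G_3}$, $\mathbf{G_3'}$, $\mathbf{RM_3}$, $\mathbf{RM_3^\supset}$, $\mathbf{J_3}$, and in all their expansions. They are also present in Post's functionally complete $\mathbf{P_3}$, and in $\mathbf{I^1},\mathbf{I^2},\mathbf{P^1},\mathbf{P^2}$.\footnote{We follow Sections 4 and 7 of \cite{IP}: the 1-logics $\mathbf{I^1},\mathbf{I^2}$ have $\wedge_C,\vee_C$, and the 2-logics $\mathbf{P^1},\mathbf{P^2}$ have Sette's $\wedge_{Se},\vee_{Se}$.}

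Soboci\'nski's 2-logic $\mathbf{S_3}$ has $\neg u=u$, and its $\wedge_S,\vee_S$ are classical on $\{0,1\}$ with $u$ as a neutral element. Here $\wedge_S$ is a conjunction. Although $\vee_S$ is not a disjunction, the following formula is one:
\[
p\vee_S q\vee_S\bigl(p\wedge_S\neg p\wedge_S(q\vee_S\neg q)\bigr)\vee_S\bigl(q\wedge_S\neg q\wedge_S(p\vee_S\neg p)\bigr).
\]
It takes the value $0$ at $(0,0)$, the value $u$ at $(u,u)$, and $1$ elsewhere. Four logics from Section 2 of \cite{IP} remain: $\mathbf{K_3^w}$, $\mathbf{PWK}$, $\mathbf{K_3^\rightarrow}$ and $\mathbf{K_3^\leftarrow}$. We return to them in Section \ref{Other}.

The \emph{dual} of $\mathbf L$ is obtained by designating $A\setminus D$ instead of $D$ and then exchanging the names of $0$ and $1$.

\begin{lemma}\label{Dual}
Passing to the dual exchanges 1-logics with 2-logics and conjunctions with disjunctions. It preserves negations and interpolation.
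\end{lemma}
\begin{proof}
Contingency is unchanged, and $\varphi\models\psi$ holds in $\mathbf L$ iff $\psi\models\varphi$ holds in its dual. The rest follows directly from the definitions.
\end{proof}

Suppose that $\varphi\models\psi$. A tuple $b\notin\forall\psi$ is \emph{excluded} if some formula $\chi(\bar p)$ is designated throughout $\exists\varphi$ but not at $b$. The subalgebra \emph{generated} by $b$ is the set of all values $\theta(b)$ of formulae $\theta(\bar p)$.

\begin{lemma}\label{Exclude}
Let $\varphi\models\psi$, where both formulae are contingent.
\begin{enumerate}\itemsep=0pt
\item[(a)] If $\mathbf L$ has a conjunction and every $b\notin\forall\psi$ is excluded, then there is an interpolant.
\item[(b)] If $\psi(b,c)\notin D$ and all entries of $c$ lie in the subalgebra generated by $b$, then $b$ is excluded.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), take the conjunction of one excluding formula for each $b$. For (b), choose formulae $\bar\theta(\bar p)$ with $\bar\theta(b)=c$. Then $\psi(\bar p,\bar\theta(\bar p))$ is designated throughout $\forall\psi$ but not at $b$.
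\end{proof}

\section{Bisequent Calculi for Arbitrary Connectives}\label{BSC}

This section contains no new results. It spells out for arbitrary tables the method of Section 5 of \cite{IP}, which belongs to the sets-as-signs approach \cite{Hahnle,BFZ}.

A \emph{bisequent} has the form $\Gamma\Rightarrow\Delta\mid\Pi\Rightarrow\Sigma$, with four finite multisets of formulae. A valuation $h$ \emph{falsifies} it if
\[
h(\Gamma)\subseteq\{1\},\qquad h(\Delta)\subseteq\{0,u\},\qquad h(\Pi)\subseteq\{1,u\},\qquad h(\Sigma)\subseteq\{0\}.
\]
It is \emph{valid} if no valuation falsifies it. It is \emph{axiomatic} if one of $\Gamma\cap\Delta$, $\Gamma\cap\Sigma$, $\Pi\cap\Sigma$ is nonempty.

Consider a connective $f$ and one of the four positions, with associated set of values $V$. The rule introducing $f(\varphi_1,\dots,\varphi_k)$ in that position has one premiss for each tuple $a$ with $f(a)\in V$. This premiss keeps the context. It adds $\varphi_i$ to $\Gamma$ if $a_i=1$, to both $\Delta$ and $\Pi$ if $a_i=u$, and to $\Sigma$ if $a_i=0$. A rule without premisses counts as an axiom. Clearly,
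\begin{equation}\label{star}
\text{a valuation falsifies the conclusion of a rule iff it falsifies one of the premisses.}
\end{equation}
We call this calculus BSC-L. More economical rules may be used instead, provided that they satisfy (\ref{star}) and replace a formula by proper subformulae.

A proof-search tree is \emph{complete} if every leaf is an axiom or is atomic. Leaves which are not axioms are \emph{open}, and a proof is a tree with no open leaves. A \emph{box} is a product of nonempty subsets of $A$.

\begin{proposition}\label{Calculus}
Every bisequent has a finite complete proof-search tree. The valuations falsifying an open leaf of such a tree form a box, and those falsifying the root form the union of these boxes. Consequently, a bisequent is provable in BSC-L iff it is valid.
\end{proposition}
\begin{proof}
Going from a conclusion to a premiss decreases the multiset of lengths of formulae, so the search terminates. In an open leaf each atom is constrained separately. The constraints on an atom are inconsistent only in the three cases which define axiomatic bisequents. The remaining assertions follow from (\ref{star}).
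\end{proof}

In particular, both cut rules of \cite{IP} are admissible, because they preserve validity. Let $B_\varphi$ be $\varphi\Rightarrow\ \mid\ \Rightarrow$ in a 1-logic and $\Rightarrow\ \mid\varphi\Rightarrow$ in a 2-logic. A valuation falsifies $B_\varphi$ iff it designates $\varphi$. Thus $\exists\varphi$ is the union of the projections to $\bar p$ of the boxes given by a complete tree for $B_\varphi$.

\section{Interpolation for Logics with Conjunction and Disjunction}\label{Both}

A relation $R\subseteq A^2$ is \emph{compatible} if it is closed under all operations of $O$, applied coordinatewise. It is \emph{safe} if it is compatible and, whenever $xRy$ and $x\in D$, also $y\in D$. It is \emph{total} if its domain is $A$ or its range is $A$. The identity is safe, and so is the composition of two safe relations. Maximality of safe relations refers to inclusion.

Describing definability by compatible binary relations is a standard idea in universal algebra (cf.\ \cite{BP}). The extension of safe relations to total ones plays the role which amalgamation has in \cite{Maksimova}.

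For $a,b\in A^n$ write $a\preceq b$ if every formula designated at $a$ is designated at $b$. For $X\subseteq A^n$ put $\up X=\{b:a\preceq b\text{ for some }a\in X\}$.

\begin{lemma}\label{Order}
\begin{enumerate}\itemsep=0pt
\item[(a)] $a\preceq b$ iff some safe relation contains all the pairs $(a_i,b_i)$.
\item[(b)] If $\mathbf L$ has a conjunction and a disjunction, $X\neq\varnothing$ and $\up X\neq A^n$, then $\up X$ is definable.
\item[(c)] If every maximal safe relation is total and $\varphi\models\psi$, then $\up\exists\varphi\subseteq\forall\psi$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The pairs $(\chi(a),\chi(b))$, for all $\chi(\bar p)$, form the least compatible relation containing the $(a_i,b_i)$. It is safe iff $a\preceq b$.

(b) For $a\in X$ and $b\notin\up X$ choose $\chi_{ab}$ designated at $a$ but not at $b$. The formula $\bigvee_a\bigwedge_b\chi_{ab}$ is designated on $X$, hence on $\up X$, and nowhere else.

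(c) Let $\varphi(a,c)\in D$ and $a\preceq b$. Take a maximal safe $R$ containing all $(a_i,b_i)$. If its domain is $A$, choose $c'$ with $c_iRc_i'$ for all $i$. Then $\varphi(b,c')\in D$, so $b\in\exists\varphi\subseteq\forall\psi$. If its range is $A$, then for any tuple $e$ of values of $\bar r$ choose $e'$ with $e_i'Re_i$ for all $i$. Since $a\in\forall\psi$, we have $\psi(a,e')\in D$, and therefore $\psi(b,e)\in D$.
\end{proof}

For each choice of $D$ we call the following six relations \emph{critical}:
\begin{center}
\begin{tabular}{|l|l|l|l|}
\hline
1-logics & $\{(1,1),(0,u)\}$ & $\{(1,1),(u,0)\}$ & $\{(1,1),(x,y),(x,1)\}$ for $x,y\in\{0,u\}$\\
\hline
2-logics & $\{(0,0),(u,1)\}$ & $\{(0,0),(1,u)\}$ & $\{(0,0),(x,y),(0,y)\}$ for $x,y\in\{1,u\}$\\
\hline
\end{tabular}
\end{center}

\begin{theorem}[Characterisation]\label{Char}
Let $\mathbf L$ be a three-valued logic with a conjunction and a disjunction. The following are equivalent:
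\begin{enumerate}\itemsep=0pt
\item[(i)] $\mathbf L$ has interpolation;
\item[(ii)] every maximal safe relation is total;
\item[(iii)] no critical relation is a maximal safe relation.
\end{enumerate}
\end{theorem}
\begin{proof}
The safe relations of the dual logic are the converses of those of $\mathbf L$, with $0$ and $1$ exchanged. The same transformation exchanges the two rows of the table. By Lemma \ref{Dual} we may therefore assume that $D=\{1\}$.

(ii)$\Rightarrow$(i). By Lemma \ref{Order}(c), $\up\exists\varphi\subseteq\forall\psi\neq A^n$. By Lemma \ref{Order}(b), some formula defines $\up\exists\varphi$, and it is an interpolant.

(iii)$\Rightarrow$(ii). Let $R$ be maximal safe but not total. Its domain $B$ and range $C$ are nonempty proper subalgebras. If $1\notin B$, then $B\times A$ is a larger safe relation. So $1\in B$, and $(1,1)$ is the only pair of $R$ with first component $1$. If $C=\{1\}$, then $A\times\{1\}$ is a larger safe relation. So $R$ contains a pair $(x,y)$ with $y\neq1$, and hence $x\neq1$. It follows that $B=\{1,x\}$ and $C=\{1,y\}$. Thus $R$ is $\{(1,1),(x,y)\}$ or $\{(1,1),(x,y),(x,1)\}$. In the first case $x\neq y$, as otherwise $R$ is properly contained in the identity. Hence $R$ is critical.

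(i)$\Rightarrow$(iii). Suppose that a critical relation $R=\{(a_1,b_1),\dots,(a_n,b_n)\}$ is maximal safe, and let $e=(0,u,1)$. There are finitely many formulae in $n+3$ given atoms, up to equality of truth tables. Let $\varphi(\bar p,\bar q)$ be the conjunction of those designated at $(a,e)$. Let $\psi(\bar p,\bar r)$ be the disjunction of those not designated at $(b,e)$. The first family contains $q_3$ and the second contains $r_1$, so neither is empty.

We have $a\in\exists\varphi$, $b\notin\forall\psi$ and $a\preceq b$. If $\varphi\models\psi$ held, both formulae would be contingent and would have no interpolant. So by (i) there are tuples $c,e',e''$ with $\varphi(c,e')\in D$ and $\psi(c,e'')\notin D$. By the choice of $\varphi$ and $\psi$,
\[
(a,e)\preceq(c,e')\qquad\text{and}\qquad(c,e'')\preceq(b,e).
\]
Lemma \ref{Order}(a) gives a safe $R'$ with domain $A$ containing all $(a_i,c_i)$, and a safe $R''$ with range $A$ containing all $(c_i,b_i)$. The composition $\{(x,y):xR'zR''y\text{ for some }z\}$ is safe and contains $R$, so it equals $R$.

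The domain of $R''$ is not $A$, since otherwise the domain of $R$ would be $A$. As $(1,1)\in R$ and $R'$ is safe, $(1,1)\in R''$. Take $(x,y)\in R$ with $y\neq1$, and $z$ with $xR'zR''y$. Then $z\neq1$, so the domain of $R''$ is $\{1,z\}$. Both $0$ and $u$ are in the range of $R''$, and safety forces $zR''0$ and $zR''u$. Hence $xR0$ and $xRu$. This is impossible for a critical relation.
\end{proof}

For finite $O$, condition (iii) can be tested in time polynomial in the size of the tables. There are only $2^9$ binary relations, and compatibility with a $k$-ary operation requires at most $9^k$ checks.

\begin{example}
Take the 1-logic with minimum, maximum and two unary connectives $J,J'$. Here $Ju=1$ and $J'u=0$, whereas $Jx=0$ and $J'x=1$ for $x\neq u$. The critical relation $\{(1,1),(0,0),(0,1)\}$ is safe. Adding $(u,0)$ or $(u,1)$ produces $(1,0)$ by $J$, and adding $(0,u)$ does so by $J'$. Adding $(u,u)$ produces $(0,u)$, its minimum with $(0,1)$. So the relation is maximal, and interpolation fails.
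\end{example}

\begin{corollary}\label{Three}
Every three-valued logic with a conjunction, a disjunction and a negation has interpolation.
\end{corollary}
\begin{proof}
By duality let $D=\{1\}$. A compatible critical relation contains $(\neg1,\neg1)=(0,0)$, so it is $\{(1,1),(0,0),(0,1)\}$. But this relation does not contain $(\neg0,\neg1)$.
\end{proof}

We now extract the interpolants from BSC. The construction in \cite{IP} uses trees for both $\varphi$ and $\psi$. Ours needs only the first, and the result depends on $\psi$ only through the list of shared atoms.

\begin{theorem}[Construction of interpolants]\label{Construct}
Fix a three-valued logic $\mathbf L$ which has a conjunction and a disjunction and satisfies the conditions of Theorem \ref{Char}. Let $\varphi\models\psi$, where both formulae are contingent, and let $\bar p$ list their shared atoms. From $\bar p$ and a complete proof-search tree for $B_\varphi$ one can compute an interpolant in the language of $\mathbf L$, in time polynomial in the size of the tree.
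\end{theorem}
\begin{proof}
Let $R_1,\dots,R_s$ be the maximal safe relations, and write $R_j[\,\cdot\,]$ for the image under $R_j$. For a box $V=V_1\times\dots\times V_n$, Lemma \ref{Order}(a) gives
\[
\up V=\bigcup_{j\leq s}R_j[V_1]\times\dots\times R_j[V_n].
\]
For $\iota=(i_1,\dots,i_s)\in\{1,\dots,n\}^s$ put $V_\iota=V_{i_1}\times\dots\times V_{i_s}$ and $b_\iota=(b_{i_1},\dots,b_{i_s})$. Then
\begin{equation}\label{local}
b\in\up V\quad\text{iff}\quad b_\iota\in\up V_\iota\text{ for every }\iota .
\end{equation}
From left to right, use the same $R_j$ for every $\iota$. Conversely, if $b\notin\up V$, choose for each $j$ an index $i_j$ with $b_{i_j}\notin R_j[V_{i_j}]$. For this $\iota$ we have $b_\iota\notin\up V_\iota$.

For each box $W\subseteq A^s$ with $\up W\neq A^s$, fix a formula $\delta_W$ defining $\up W$, by Lemma \ref{Order}(b). This finite stock of formulae depends only on $\mathbf L$. Let $V^1,\dots,V^k$ be the projections to $\bar p$ of the boxes of the open leaves. Since $\varphi$ is contingent, $k\geq1$. Define
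\[
Int(\varphi,\bar p)=\bigvee_{l\leq k}\ \bigwedge_{\iota}\ \delta_{V^l_\iota}(p_{i_1},\dots,p_{i_s}),
\]
where $\iota$ ranges over the tuples with $\up V^l_\iota\neq A^s$. By Lemma \ref{Order}(c), $\up V^l\subseteq\forall\psi\neq A^n$, so by (\ref{local}) none of the conjunctions is empty. By (\ref{local}) and Proposition \ref{Calculus}, the formula defines $\up\exists\varphi$. Hence it is an interpolant.

It consists of at most $kn^s$ instances of the fixed formulae $\delta_W$. With balanced bracketing its depth is $O(\log(kn^s)+1)$. Its size therefore remains polynomial when $\wedge$ and $\vee$ are replaced by their definitions.
\end{proof}

\section{Interpolation for Other Logics}\label{Other}

One of the two binary connectives can be omitted from Corollary \ref{Three}. Which one depends on the number of designated values.

\begin{theorem}\label{Two}
Every 2-logic with a conjunction and a negation has interpolation. So does every 1-logic with a disjunction and a negation.
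\end{theorem}
\begin{proof}
By Lemma \ref{Dual} it is enough to treat 2-logics. Suppose that contingent formulae with $\varphi\models\psi$ have no interpolant. We shall define a disjunction, in contradiction with Corollary \ref{Three}.

By Lemma \ref{Exclude}(a), some $b\notin\forall\psi$ is not excluded. Fix $c$ with $\psi(b,c)=0$, and let $B$ be the subalgebra generated by $b$. By Lemma \ref{Exclude}(b), $\psi(b,c')\in D$ whenever all entries of $c'$ are in $B$. So $B\neq A$. As $B$ is closed under negation, it is $\{u\}$ or $\{0,1\}$. In the first case $\varphi(b,u,\dots,u)=u$, which gives $b\in\exists\varphi\subseteq\forall\psi$. Hence $B=\{0,1\}$. It follows that all formulae preserve $\{0,1\}$, and that $\wedge$ and $\neg$ are classical on this set.

Form $\theta(p,q)$ from $\psi$ by replacing each atom with $p\wedge\neg p$, $\neg(p\wedge\neg p)$ or $q$, according as its value in $(b,c)$ is $0$, $1$ or $u$. No entry of $b$ is $u$. So for $x\in\{0,1\}$ we get $\theta(x,u)=0$ and $\theta(x,0)=\theta(x,1)=1$. Put $N(p,q)=\theta(p,q)\wedge\neg q$. Then
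\[
N(x,0)=1,\qquad N(x,u)=N(x,1)=0\qquad\text{for }x\in\{0,1\}.
\]
Let $\rho(p)$ be a formula with $\rho(u)\neq u$ if there is one, and let it be $p$ otherwise. Put
\[
\varepsilon(p,q)=N(\rho(p),p)\wedge N(\rho(p),q)\wedge N(\rho(q),p)\wedge N(\rho(q),q).
\]
We have $\neg\varepsilon(0,0)=0$. Now let $(x,y)\neq(0,0)$. If $\rho(x)$ or $\rho(y)$ is in $\{0,1\}$, one of the conjuncts is $0$, so $\neg\varepsilon(x,y)=1$. Otherwise $x=y=u$ and $\rho(u)=u$. Then every formula in one atom maps $u$ to $u$, so $\neg\varepsilon(u,u)=u$. Thus $\neg\varepsilon$ is a disjunction.
\end{proof}

The other pairing of the assumptions is not sufficient.

\begin{example}\label{WeakEx}
The connectives of the weak Kleene 1-logic $\mathbf{K_3^w}$ are classical on $\{0,1\}$ and return $u$ whenever an argument is $u$. This logic has a conjunction and a negation. Add a binary $g$ with $g(x,y)=1$ if $x\neq0$ and $y=u$, and $g(x,y)=0$ otherwise. For $\varphi=g(p,q)$ and $\psi=\neg g(r,r)\vee_w g(p,r)$ we have $\exists\varphi=\forall\psi=\{1,u\}$.

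Every formula $\chi(p)$ satisfies $\chi(u)=u$ or $\chi(0)=\chi(1)$. Indeed, the weak Kleene connectives preserve this property, and a formula beginning with $g$ is $0$ at both classical values. So $\{1,u\}$ is not definable, and interpolation fails.
\end{example}

\begin{corollary}\label{All}
All the logics described in Section 2 of \cite{IP} have interpolation in their own languages. Theorem \ref{Construct} applies to all of them other than $\mathbf{K_3^w}$, $\mathbf{PWK}$, $\mathbf{K_3^\rightarrow}$ and $\mathbf{K_3^\leftarrow}$.
\end{corollary}
\begin{proof}
By Corollary \ref{Three} and Section \ref{Logics}, only these four logics need attention. Let $\varphi\models\psi$, with both formulae contingent. For the first two we use the familiar variable inclusion property. In $\mathbf{K_3^w}$ we have $AT(\psi)\subseteq AT(\varphi)$, since any further atom could be given the value $u$. So $\psi$ is an interpolant. Dually, in $\mathbf{PWK}$ the formula $\varphi$ is one.

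The connectives of the 1-logic $\mathbf{K_3^\rightarrow}$ are defined in the classical way from Kleene's negation and the conjunction given by $1\wedge y=y$, $0\wedge y=0$, $u\wedge y=u$. The logic $\mathbf{K_3^\leftarrow}$ has the same definable operations, since it only reverses the arguments of this conjunction.

Consider finite binary decision trees with atoms at inner nodes and $0$ or $1$ at leaves. Evaluation follows the branch given by the value of the current atom, and stops with the result $u$ if this value is $u$. Every formula is computed by such a tree: negation exchanges the labels of leaves, and for $\alpha\wedge\beta$ we attach the tree of $\beta$ at the $1$-leaves of the tree of $\alpha$. Conversely, a tree with root $p$ is computed by $(p\wedge\alpha)\vee(\neg p\wedge\beta)$. Here $\alpha,\beta$ correspond to the two subtrees, a leaf being rendered as $p\vee\neg p$ or $p\wedge\neg p$.

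In the tree of $\psi(\bar p,\bar r)$, replace by the leaf $0$ every maximal subtree whose root belongs to $\bar r$. The new tree returns $1$ at $a$ iff the old one reaches $1$ without consulting $\bar r$, that is, iff $a\in\forall\psi$. Since $\forall\psi\neq\varnothing$, the root has not been removed. The corresponding formula is an interpolant.
\end{proof}

Corollary \ref{Three} and Theorem \ref{Construct} also cover the logics $\mathbf{K_3^d}$ and $\mathbf{LP^d}$, recently formalised in BSC by Petrukhin \cite{Petrukhin}.

\section{Undecidability of Interpolation}\label{Undec}

For a 2-logic with a conjunction, the presence of a negation guarantees interpolation, and the presence of a disjunction makes it easy to test. We now show that with a conjunction alone no test is possible.

We use the following classical fact \cite[Section 8.6]{HU}. From a Turing machine one can compute a finite alphabet $E$ and a context-free grammar over $E$ which generates all of $E^*$ iff the machine accepts no input. Thus it is $\Pi^0_1$-hard to decide whether a context-free grammar generates all words.

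Add two end markers $\lm,\rmk$ around the generated words and eliminate empty productions. We obtain a grammar $G$ with start symbol $S$ and terminals $E\cup\{\lm,\rmk\}$. All its productions have nonempty right-hand sides, and all terminal words derived from $S$ belong to $\lm E^*\rmk$. Call $G$ \emph{full} if $S$ derives every word of $\lm E^*\rmk$. Fullness is again $\Pi^0_1$-hard. By convention, a terminal derives itself.

We shall build a 2-logic $\mathbf L_G$ which has interpolation iff $G$ is full. Formulae will serve as the vertices of a graph whose edges are labelled with symbols of $G$. An atom which is not shared can send a signal along a path labelled with a word of $\lm E^*\rmk$. To obtain the same effect without that atom, an interpolant has to parse the word. Comparing reachability with parsing along a path is the idea behind Shmueli's undecidability theorem for Datalog \cite{Shmueli}. The main task here is to represent arbitrarily many labels with three values, in such a way that no formula can create an unintended edge.

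Throughout the construction $D=\{1,u\}$. Let $Z$ be the set of all symbols of $G$, terminal or not, and put $d=2|Z|+5$. Assign to each $Y\in Z$ two numbers $\ell(Y),\ell'(Y)\in\{5,\dots,d-1\}$, so that all these numbers are distinct.

A \emph{key} is a tuple $(k_1,\dots,k_d,s_2,\dots,s_{d-1})$ of designated values such that at most one $k_t$ is $u$, and $s_t=u$ iff one of $k_1,\dots,k_t$ is $u$. There are $d+1$ keys: the tuple $\kappa^0$ consisting of $1$'s, and for each $1\leq t\leq d$ the key $\kappa^t$ with $k_t=u$. For $Y\in Z$, $0\leq t\leq d$ and $v,w\in D$ put
\[
\mu_Y(\kappa^t,v,w)=
\begin{cases}
u&\text{if }t\in\{3,4\},\text{ or }t=\ell(Y)\text{ and }v=1,\text{ or }t=\ell'(Y)\text{ and }w=1,\\
1&\text{otherwise.}
\end{cases}
\]
A \emph{$Y$-link} is a tuple $\lambda=(\kappa,v,w,m)$ in which $\kappa$ is a key, $v,w\in D$ and $m=\mu_Y(\kappa,v,w)$. We call $v$ its \emph{left end} and $w$ its \emph{right end}. The entries of $\kappa$ and the entry $m$ are its \emph{control entries}. A link is \emph{idle} if its key is $\kappa^0$. Note that $(\kappa^0,v,w,1)$ is an idle $Y$-link for every $Y$ and all $v,w\in D$.

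The logic $\mathbf L_G$ has the following operations. Each returns $0$ in all cases not mentioned.
\begin{enumerate}
\item[(O1)] $x\wedge y=x$ if $x,y\in D$.

\item[(O2)] $\Box1=1$, \ $Ju=1$, \ $\nu(1,0)=1$.

\item[(O3)] For each production $\pi$ of the form $Y\to Y_1\dots Y_h$,
\[
f_\pi(v_0,\dots,v_h,\kappa_1,m_1,\dots,\kappa_h,m_h)=\mu_Y(\kappa_1,v_0,v_h)
\]
if $(\kappa_i,v_{i-1},v_i,m_i)$ is a $Y_i$-link for every $1\leq i\leq h$.

\item[(O4)] For each terminal $y$ there is an operation $g_y$. Its arguments form a tuple $\lambda=(\kappa,v,w,m)$, followed in the case of $g_{\lm}$ by one more argument $z\in A$. If $\lambda$ is a $y$-link, the value is given by the table:
\begin{center}
\begin{tabular}{|l|c|c|}
\hline
 & $\lambda$ not idle & $\lambda$ idle\\
\hline
$g_{\lm}(\lambda,z)$ & $w$ & $u$ if $z=u$, and $1$ otherwise\\
$g_e(\lambda)$, $e\in E$ & $w$ & $v$\\
$g_{\rmk}(\lambda)$ & $w$ & $1$ if $v=1$, and $0$ if $v=u$\\
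\hline
\end{tabular}
\end{center}

\item[(O5)] $T_S(\lambda)=1$ if $\lambda$ is an $S$-link. Further, for all $Y,Y'\in Z$ and each control position $j$, $T_{Y,Y',j}(\lambda,\lambda')=1$ if $\lambda$ is a $Y$-link, $\lambda'$ is a $Y'$-link, and the right end of $\lambda$ equals the $j$-th control entry of $\lambda'$.
\end{enumerate}

This is a finite set of tables, computable from $G$, and $\wedge$ is a conjunction. Every operation preserves $\{0,1\}$, because the only link without an entry $u$ consists of $1$'s. The operations in (O2) and (O5) take only the values $0$ and $1$; we call them \emph{tests}. An argument place is \emph{strict} if the value $0$ in that place forces the result $0$. All places are strict except the last place of $\nu$ and the last place of $g_{\lm}$.

\begin{lemma}\label{Define}
For every $X\subseteq A^n$ some formula $\sigma_X(q,\bar p)$ of $\mathbf L_G$ defines $\{1\}\times X$.
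\end{lemma}
\begin{proof}
Suppose that $q$ has the value $1$. Then $\Box p_i$, $Jp_i$ and $\nu(q,p_i)$ are the characteristic functions of the conditions $p_i=1$, $p_i=u$ and $p_i=0$. Moreover, $\wedge$ and $\nu(q,\cdot)$ act on $\{0,1\}$ as classical conjunction and negation. So some formula $\beta(q,\bar p)$ is the characteristic function of $X$ when $q=1$. Take $\sigma_X=\Box q\wedge\beta$.
\end{proof}

\begin{lemma}\label{Full}
If $G$ is full, then $\mathbf L_G$ has interpolation.
\end{lemma}
\begin{proof}
Let $\varphi(\bar p,\bar q)\models\psi(\bar p,\bar r)$, with both formulae contingent, and put $X=\forall\psi$. If some formula $\tau(\bar p)$ has the constant value $1$ on $X$, then $\sigma_X(\tau(\bar p),\bar p)$ defines $X$ and is an interpolant. So assume that there is no such formula.

Let $W$ be the set of those functions $X\to D$ which are restrictions of formulae in $\bar p$. By our assumption, the constant function $1$ is not in $W$. A \emph{$Y$-link over $W$} is a tuple of members of $W$ whose value at every point of $X$ is a $Y$-link. Write $v\to_Yw$ if there is such a tuple with left end $v$ and right end $w$.

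\begin{claim}\label{Parse}
If $Y$ derives the terminal word $y_1\dots y_k$ and $v_0\to_{y_1}v_1\to_{y_2}\dots\to_{y_k}v_k$, then $v_0\to_Yv_k$.
\end{claim}

We use induction on the derivation tree. For a terminal $Y$ there is nothing to prove. Otherwise let the first production $\pi$ be $Y\to Y_1\dots Y_h$. The induction hypothesis gives $Y_i$-links $(\kappa_i,w_{i-1},w_i,m_i)$ over $W$ with $w_0=v_0$ and $w_h=v_k$. Applying $f_\pi$ shows that $m=\mu_Y(\kappa_1,v_0,v_k)$ belongs to $W$. So $(\kappa_1,v_0,v_k,m)$ is a $Y$-link over $W$, which proves the claim.

\medskip
Call $w\in W$ \emph{reached} if it is the last vertex of a path of such arrows labelled with a word of $\lm E^*$.

\begin{claim}\label{Reached}
A reached function is not a control entry of any link over $W$, and it is not the left end of any $\rmk$-link over $W$.
\end{claim}

A reached function is the right end of a link over $W$. If it were also a control entry of one, a test $T_{Y,Y',j}$ would put the constant $1$ into $W$. If it were the left end of a $\rmk$-link, there would be a path labelled with a word of $\lm E^*\rmk$. By fullness and Claim \ref{Parse} there would then be an $S$-link over $W$, and $T_S$ would put the constant $1$ into $W$. This proves the claim.

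\medskip
By Lemma \ref{Exclude}(a) it suffices to show that every $b\notin X$ is excluded. Suppose that some $b\notin X$ is not, and fix $c$ with $\psi(b,c)=0$. Since $Ju=1$ and $\Box u=0$, the value $u$ generates $A$. So $b\in\{0,1\}^n$ by Lemma \ref{Exclude}(b).

Call a formula $\theta(\bar p,\bar r)$ \emph{stable} if $\theta(a,c')\in D$ for all $a\in X$ and all $c'$. For stable $\theta$, let $\theta^\circ\in W$ be the restriction to $X$ of $\theta(\bar p,p_1,\dots,p_1)$.

\begin{claim}\label{Stable}
If $\theta$ is stable, then $\theta(b,c)\in D$. If in addition $\theta(b,c)=u$, then $\theta^\circ$ is reached.
\end{claim}

We use induction on $\theta$. No atom of $\bar r$ is stable, since $X\neq\varnothing$. A stable $p_i$ is designated at $b$, because $b$ is not excluded, and so $b_i=1$.

Let $\theta$ be compound. Its arguments in strict places are stable. Its main connective is not a test, since otherwise $\theta^\circ$ would be the constant $1$. If $\theta=\alpha\wedge\beta$, then $\theta^\circ=\alpha^\circ$ and, by the induction hypothesis, $\theta(b,c)=\alpha(b,c)$. So the claim for $\theta$ follows from that for $\alpha$.

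In the remaining cases the arguments in strict places form one or more tuples of formulae $\lambda=(\kappa,v,w,m)$, as in (O3) or (O4). By stability, each $\lambda^\circ$ is a link over $W$ with the required label. By the induction hypothesis, all entries of $\lambda(b,c)$ are designated. By Claim \ref{Reached} and the induction hypothesis, none of its control entries is $u$. Hence $\lambda(b,c)$ is an idle link.

\emph{Case 1.} The main connective is $f_\pi$. Then $\theta(b,c)$ is a value of $\mu_Y$ at the key $\kappa^0$, so it is $1$.

\emph{Case 2.} The main connective is $g_{\rmk}$. By Claim \ref{Reached}, $v^\circ$ is not reached. So $v(b,c)=1$, and $\theta(b,c)=1$.

\emph{Case 3.} The main connective is $g_y$, where $y=\lm$ or $y\in E$. The table gives $\theta(b,c)\in D$. Moreover, $(\kappa^\circ,v^\circ,\theta^\circ,m^\circ)$ is a $y$-link over $W$. Indeed, $\theta^\circ$ agrees with $w^\circ$ at the points where $\lambda^\circ$ is not idle, and at the other points any designated value may serve as the right end. Thus $v^\circ\to_y\theta^\circ$. If $y=\lm$, this shows that $\theta^\circ$ is reached. If $y\in E$ and $\theta(b,c)=u$, then $v(b,c)=u$. So $v^\circ$ is reached, and hence so is $\theta^\circ$.

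This proves the claim. Since $\psi$ is stable, it contradicts $\psi(b,c)=0$.
\end{proof}

\begin{lemma}\label{NotFull}
If $G$ is not full, then $\mathbf L_G$ does not have interpolation.
\end{lemma}
\begin{proof}
Take a word $y_1\dots y_N\in\lm E^*\rmk$ which $S$ does not derive. Note that $N\geq2$. Consider the grid $\Omega=\{1,\dots,d\}\times\{0,\dots,N\}$ and the following subsets of it:
\begin{align*}
K_t&=\{t\}\times\{0,\dots,N\} &&\text{the \emph{rows}, }1\leq t\leq d,\\
U_t&=K_1\cup\dots\cup K_t &&2\leq t\leq d-1,\\
C_i&=\{1,\dots,d\}\times\{i\} &&\text{the \emph{columns}, }0\leq i\leq N,\\
M(Y,i,j)&=K_3\cup K_4\cup(K_{\ell(Y)}\setminus C_i)\cup(K_{\ell'(Y)}\setminus C_j).
\end{align*}
Let $\mathcal H$ consist of all $K_t$, $U_t$ and $C_i$, together with those $M(Y,i,j)$ for which $i<j$ and $Y$ derives $y_{i+1}\dots y_j$. Neither $\varnothing$ nor $\Omega$ belongs to $\mathcal H$.

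We identify a subset of $\Omega$ with the function which is $u$ on it and $1$ elsewhere. The tuple $\mathsf K=(K_1,\dots,K_d,U_2,\dots,U_{d-1})$ then takes the value $\kappa^t$ on the row $K_t$. So $(\mathsf K,C_i,C_j,M(Y,i,j))$ is a non-idle $Y$-link at every point. We show that $\mathcal H$ contains essentially no other links.

\begin{claim}\label{Rigid}
Suppose that a tuple $(\kappa,v,w,m)$ of members of $\mathcal H$ is a $Y$-link at every point of $\Omega$. Then $\kappa=\mathsf K$, up to the order of its first two entries. Moreover, $v=C_i$, $w=C_j$ and $m=M(Y,i,j)$ for some $i<j$ such that $Y$ derives $y_{i+1}\dots y_j$.
\end{claim}

Rows and columns have no proper subsets in $\mathcal H$. The sets $M(\cdot,\cdot,\cdot)$ all have the same size, are disjoint from $K_1$, and include no rows except $K_3$ and $K_4$. So their only proper subsets in $\mathcal H$ are these two rows. Consequently, a member of $\mathcal H$ which is the disjoint union of two members of $\mathcal H$ is one of the $U_t$.

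Write $\kappa=(k_1,\dots,k_d,s_2,\dots,s_{d-1})$. The sets $k_t$ are nonempty and pairwise disjoint. We have $s_2=k_1\cup k_2$, and $s_t=s_{t-1}\cup k_t$ for $3\leq t\leq d-1$. Thus $s_2\subsetneq\dots\subsetneq s_{d-1}$ are among $U_2,\dots,U_{d-1}$, and so $s_t=U_t$ for all $t$. It follows that $k_t=K_t$ for $3\leq t\leq d-1$. Also $k_d\subseteq K_d$, so $k_d=K_d$. The only proper subsets of $U_2$ in $\mathcal H$ are $K_1$ and $K_2$, so $\{k_1,k_2\}=\{K_1,K_2\}$.

The order of these two entries does not affect $\mu_Y$. Therefore
\[
m=K_3\cup K_4\cup(K_{\ell(Y)}\setminus v)\cup(K_{\ell'(Y)}\setminus w).
\]
A member of $\mathcal H$ which includes $K_3\cup K_4$ and is disjoint from $K_1$ has the form $M(Y',i,j)$, where $Y'$ derives $y_{i+1}\dots y_j$. This set meets $K_{\ell(Y')}$, so $Y'=Y$. Hence $v$ meets $K_{\ell(Y)}$ in the single point $(\ell(Y),i)$, and $w$ meets $K_{\ell'(Y)}$ in the single point $(\ell'(Y),j)$. A member of $\mathcal H$ other than a column meets each row in $0$, $N$ or $N+1$ points. Since $N\geq2$, we conclude that $v=C_i$ and $w=C_j$. This proves the claim.

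\medskip
Let $\bar p$ consist of one atom $p_H$ for each $H\in\mathcal H$. A point $\omega\in\Omega$ determines the tuple $a_\omega$ which gives $p_H$ the value $H(\omega)$. Put $X=\{a_\omega:\omega\in\Omega\}$ and $b=(1,\dots,1)$.

\begin{claim}\label{Closed}
If $\chi(\bar p)$ is designated throughout $X$, then the function $\omega\mapsto\chi(a_\omega)$ belongs to $\mathcal H$, and $\chi(b)=1$.
\end{claim}

This is clear for atoms. Let $\chi$ be compound. The induction hypothesis applies to its arguments in strict places.

The main connective cannot be a test. For $\Box$ or $\nu$ the first argument would be $\varnothing$, and for $J$ it would be $\Omega$. For $T_{Y,Y',j}$ a column would be a control entry, contrary to Claim \ref{Rigid}. For $T_S$, Claim \ref{Rigid} would make $S$ derive a factor $y_{i+1}\dots y_j$. Such a factor contains both end markers, so it would be the whole word.

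For $\wedge$ the function is that of the first argument. For $f_\pi$, with $\pi$ as in (O3), Claim \ref{Rigid} shows that the ends are columns $C_{i_0},\dots,C_{i_h}$ and that $Y_1,\dots,Y_h$ derive the consecutive factors between them. So $Y$ derives $y_{i_0+1}\dots y_{i_h}$, and the function is $M(Y,i_0,i_h)\in\mathcal H$. For $g_y$ the link is nowhere idle, so the function is its right end.

At $b$, all arguments in strict places have the value $1$. The last argument of $g_{\lm}$ is not $u$ there, because all operations preserve $\{0,1\}$. So in each of these cases $\chi(b)=1$. This proves the claim.

\medskip
For $1\leq i\leq N$ let $\lambda_i$ be the tuple of atoms corresponding to $(\mathsf K,C_{i-1},C_i,M(y_i,i-1,i))$. Let $\lambda_i[\theta]$ be this tuple with the formula $\theta$ as its left end. With a new atom $r$, define
\[
\theta_1=g_{\lm}(\lambda_1,r),\qquad \theta_i=g_{y_i}(\lambda_i[\theta_{i-1}])\quad(2\leq i\leq N),\qquad\psi=\theta_N .
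\]
By induction on $i$, the value of $\theta_i$ at $a_\omega$ is $C_i(\omega)$, whatever the value of $r$. Hence $X\subseteq\forall\psi$. At $b$, with $r=u$, all the links are idle. There $\theta_1,\dots,\theta_{N-1}$ take the value $u$ and $\theta_N$ takes the value $0$. Hence $b\notin\forall\psi$.

Finally, let $\varphi=\sigma_X(q,\bar p)$ be given by Lemma \ref{Define}. Then $\exists\varphi=X$, so $\varphi\models\psi$ and both formulae are contingent. An interpolant would be designated throughout $X$ but not at $b$, which Claim \ref{Closed} rules out.
\end{proof}

\begin{theorem}[Undecidability]\label{Undecidable}
The problem whether the logic of a three-valued matrix with finitely many operations, given by their tables, has interpolation is $\Pi^0_1$-complete. It remains so for 2-logics with a conjunction in which all operations preserve $\{0,1\}$. The same holds for 1-logics with a disjunction in which all operations preserve $\{0,1\}$.
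\end{theorem}
\begin{proof}
The tables of all formulae in $n$ given atoms can be computed by closing the projections under the operations. So it is decidable whether a given pair $\varphi,\psi$ is a counterexample to interpolation, and the problem is in $\Pi^0_1$. By Lemmas \ref{Full} and \ref{NotFull}, the map $G\mapsto\mathbf L_G$ reduces fullness to it. For 1-logics apply Lemma \ref{Dual}.
\end{proof}

With two values the problem is trivial. This is a known result, usually credited to Ville (see \cite{KK}, and \cite{DS} for languages with implication). We include the short argument to show that the number of values in Theorem \ref{Undecidable} is optimal.

\begin{proposition}
The logic of every matrix $\langle\{0,1\},O,\{1\}\rangle$ has interpolation.
\end{proposition}
\begin{proof}
Let $\varphi\models\psi$, with both formulae contingent, and temporarily add a constant $\top$. The formula $\alpha[\alpha[\top/q]/q]$ is true iff $\alpha$ is true for some value of $q$. Eliminating the atoms of $\bar q$ in this way, one by one, we obtain a substitution instance $\varphi(\bar p,\bar\theta(\bar p,\top))$ which defines $\exists\varphi$. Now replace $\top$ by $\psi(\bar p,p_1,\dots,p_1)$, which is true on $\exists\varphi$. The resulting formula is still true on $\exists\varphi$. It is true nowhere else, since it comes from $\varphi$ by a substitution for $\bar q$.
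\end{proof}

\section{Conclusion}\label{Conclusion}

The four logics in the interpolation theorem of \cite{IP} owe this property to the presence of a conjunction, a disjunction and a negation. The particular tables are immaterial, and any further three-valued connectives may be added. This depends on the number of values: the four-valued G\"odel logic has all three connectives but lacks interpolation \cite{Maksimova}.

On the other hand, a well-behaved bisequent calculus does not by itself yield interpolation. Each logic $\mathbf L_G$ has a cut-free BSC with invertible, context-independent rules and the subformula property. By Theorem \ref{Undecidable}, no algorithm inspecting such rules can recognise exactly the logics with interpolation. The arities of the connectives of $\mathbf L_G$ grow with $G$. This is unavoidable, as there are only finitely many sets of three-valued operations of bounded arity.

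One case is not settled here. For 1-logics with a conjunction, and dually for 2-logics with a disjunction, interpolation may fail even in the presence of a negation (Example \ref{WeakEx}). We do not know whether it is decidable in this class, or among the expansions of $\mathbf{K_3^w}$. We have also left aside the mixed consequence relations expressible in BSC, and first-order languages.

\begin{thebibliography}{99}\small\itemsep=0pt

\bibitem{BFZ} Baaz, M., C.\,G. Ferm\"uller and R. Zach, Labeled calculi and finite-valued logics, \emph{Studia Logica} 61 (1998), 7--33.

\bibitem{BL} Baaz, M., and A. Lolic, First-order interpolation derived from propositional interpolation, 2020, arXiv:2002.05404.

\bibitem{BP} Baker, K.\,A., and A.\,F. Pixley, Polynomial interpolation and the Chinese remainder theorem for algebraic systems, \emph{Mathematische Zeitschrift} 143 (1975), 165--174.

\bibitem{Blomet} Blomet, Q., Split interpolation: refining Craig's theorem via three-valued logics, 2025, arXiv:2503.20924.

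\bibitem{DL} Di Nola, A., and A. Lettieri, One chain generated varieties of MV-algebras, \emph{Journal of Algebra} 225 (2000), 667--697.

\bibitem{DS} Dywan, Z., and T. St\k{e}pie\'n, Every two-valued propositional calculus has the interpolation property, \emph{Bulletin of the Section of Logic} 9(4) (1980), 152--153.

\bibitem{Hahnle} H\"ahnle, R., \emph{Automated Deduction in Multiple-Valued Logics}, Oxford University Press, 1994.

\bibitem{HU} Hopcroft, J.\,E., and J.\,D. Ullman, \emph{Introduction to Automata Theory, Languages, and Computation}, Addison-Wesley, 1979.

\bibitem{IP} Indrzejczak, A., and Y. Petrukhin, Uniform cut-free bisequent calculi for three-valued logics, \emph{Logic and Logical Philosophy} 33(3) (2024), 463--506.

\bibitem{KK} Kreisel, G., and J.-L. Krivine, \emph{Elements of Mathematical Logic (Model Theory)}, North-Holland, 1967.

\bibitem{Maksimova} Maksimova, L.\,L., Craig's theorem in superintuitionistic logics and amalgamable varieties of pseudo-Boolean algebras, \emph{Algebra and Logic} 16 (1977), 427--455.

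\bibitem{Milne} Milne, P., A non-classical refinement of the interpolation property for classical propositional logic, \emph{Logique et Analyse} 59 (2016), 273--281.

\bibitem{Petrukhin} Petrukhin, Y., On three-valued dependence-like logics, \emph{Logic and Logical Philosophy} (2026), DOI: 10.12775/LLP.2026.016.

\bibitem{Prenosil} P\v{r}enosil, A., Cut elimination, identity elimination, and interpolation in super-Belnap logics, \emph{Studia Logica} 105 (2017), 1255--1289.

\bibitem{RT} Rosser, J.\,B., and A.\,R. Turquette, \emph{Many-Valued Logics}, North-Holland, 1952.

\bibitem{Shmueli} Shmueli, O., Equivalence of Datalog queries is undecidable, \emph{Journal of Logic Programming} 15 (1993), 231--241.

\bibitem{Wernhard} Wernhard, C., Craig--Lyndon interpolation for the logic of here and there with a variation of Mints' sequent system, 2026, arXiv:2601.04080.

\bibitem{WM} Wintein, S., and R. Muskens, Interpolation methods for Dunn logics and their extensions, \emph{Studia Logica} 105 (2017), 1319--1347.

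\end{thebibliography}

\end{document}
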